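# Necessary and Sufficient Conditions for Canonically Gluing Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Two causal Bayesian networks with a common submodel have a canonical merge when their pushout exists in the category of causal submodels. Englberger and Dhami gave sufficient conditions for this and asked for necessary ones. We give a necessary and sufficient condition for all finite models, with no assumption on graphs or supports. The pushout exists if and only if exactly one identification of variables and values is feasible, and that identification passes explicit graph tests and one linear uniqueness test per node. For explicitly tabulated models, deciding existence is equivalent to Unique Satisfiability, already with five variables per model. We also characterize when two causal abstractions have a pullback, provided no abstract variable is split into several variables by both models.

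## 1 INTRODUCTION

Causal Bayesian networks (CBNs) are often built one study at a time, and different studies overlap. Englberger and Dhami [2026] call a merge of two CBNs canonical if it has a universal property. They prove that such merges exist under certain hypotheses, and name necessary conditions as their most important open problem. We address that problem: *exactly when can two causal models be canonically merged?*

As an example, suppose two studies record a patient's region $r$ and recovery $s$, with no effect between them. One adds a treatment $u\to s$, and the other adds a survey answer $r\to t$. The known theorem does not cover this pair. For strictly positive mechanisms, we show that the canonical merge always exists if $t$ is binary, and never exists if $t$ has more values than $r$. An exact criterion must therefore look beyond the graphs.

We obtain three results:

1. For a span of submodels $M_1\hookleftarrow M_0\hookrightarrow M_2$, Theorem 1 determines whether the pushout exists and constructs it. It has no hypotheses on the span.
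2. Theorem 2 determines the complexity of this decision. It shows that the search over identifications in Theorem 1 cannot be replaced by a polynomial-time test unless P = NP.
3. For a cospan of abstractions $M_1\twoheadrightarrow M_3\twoheadleftarrow M_2$, Theorem 3 determines whether the pullback exists, provided no node of $M_3$ is split by both models.

The main difficulty is that a competing merge may add any number of variables and values, and may change many mechanisms at once. Its consistency equations are then nonlinear. We show that it is enough to vary one edge or one mechanism at a time.

## 2 RELATED WORK

The closest work is Englberger and Dhami [2026], whose categories we use unchanged. Their Theorem 1 constructs a pushout under four assumptions:

- the union graph is acyclic and respects causal sufficiency;
- every value has positive probability;
- no shared node has unshared parents in both models;
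- for any two unshared nodes, one from each model, either both have paths to the overlap or one has a path to the other through it.

Their Theorem 2 constructs a pullback when each abstract node is left unrefined by one of the two models. Both theorems are special cases of ours. We borrow the notion of a gate from their proof, and use their Lemma 7.10 for abstractions.

Janzing [2018] observed that causal assumptions can make the merge of two overlapping models unique, using a three-node chain. Gresele et al. [2022] describe the joint structural models for two independent causes of one effect by linear constraints. Our system (1) is an interventional counterpart of those constraints, and its simplest case is a bounded-density marginal problem of the kind studied by Gutmann et al. [1991]. Schooltink and Zennaro [2026] merge models through causal embeddings and note that consistency does not imply uniqueness. These works do not characterize the existence of a universal merge.

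Our proofs use latent projection [Verma and Pearl, 1990], Menger's theorem [Diestel, 2017], and the representation of a kernel by a random function [Balke and Pearl, 1994].

## 3 BACKGROUND

### 3.1 CATEGORY-THEORETIC BACKGROUND

A *cocone* of a span $M_1\leftarrow M_0\to M_2$ is an object $X$ with morphisms $M_i\to X$ that agree on $M_0$. A *pushout* is a cocone with exactly one compatible morphism to every cocone. Cones and *pullbacks* are defined by reversing the arrows.

### 3.2 CAUSAL BAYESIAN NETWORKS

A *network* $X$ has a finite DAG $G_X$ on nodes $V_X$, finite nonempty domains $D^X_v$, and probability kernels $p^X_v(\cdot\mid x)$, called mechanisms, which read only the parents of $v$. It is a *CBN* if it is minimal, meaning that each mechanism depends on each parent.

Write $D^X_S=\prod_{v\in S}D^X_v$. We evaluate a kernel at any assignment containing the coordinates it reads. Interventions are defined by the truncated factorization, and $p^X(v\,\|\,x)$ denotes the law of $v$ under $\mathrm{do}(x)$. For a model $M_i$ we write $V_i,G_i,D^i,p^i$.

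All paths are directed. A *fork* is a node with at least two children. A *triple* $(h;a,b)$ of a DAG consists of three distinct nodes with paths $h\rightsquigarrow a$ and $h\rightsquigarrow b$ that share only $h$. In other words, $h$ confounds $a$ and $b$.

## 4 THE CATEGORIES OF CAUSAL MODELS

Write $G\sqsubseteq H$ if $G$ is a subgraph of the DAG $H$, and every triple $(h;a,b)$ of $H$ with $a,b$ in $G$ is a triple of $G$. This expresses edge preservation and causal sufficiency.

**Definition 1 (Submodels).** The objects of $\mathbf{CM}_{\rm sub}$ are CBNs. A morphism $M\to X$ consists of injections $V_M\subseteq V_X$ and $D^M_v\subseteq D^X_v$, written as inclusions, such that $G_M\sqsubseteq G_X$ and every intervention of $M$, including the empty one, gives the same law on $V_M$ in both models.

We also use this definition, and the word cocone, for networks.

**Definition 2 (Abstractions).** The objects of $\mathbf{CM}_{\rm abs}$ are CBNs with a total topological order. A morphism $M\to N$ consists of a monotone surjection $\eta:V_M\to V_N$ and surjections $\tau_c:D^M_{\eta^{-1}(c)}\to D^N_c$. Every edge of $N$ must be the image of an edge of $M$, and $\tau=\prod_c\tau_c$ must commute with interventions on unions of fibers.

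By Lemma 7.10 of Englberger and Dhami [2026], surjections of this form are a morphism if and only if they satisfy the following *fiber criterion*. For every $c$ and every assignment $x$ outside $\eta^{-1}(c)$, the map $\tau_c$ sends the law of $\eta^{-1}(c)$ under $\mathrm{do}(x)$ to $p^N_c(\cdot\mid\tau(x))$.

## 5 WHEN CAUSAL MODELS CAN BE MERGED

### 5.1 MODELS SHARING A SUBMODEL

Fix a span $M_1\hookleftarrow M_0\hookrightarrow M_2$. A cocone may identify more than $M_0$ prescribes, so we first record what it identifies.

A *matching* is a partial bijection between $V_1$ and $V_2$, together with a partial bijection between the domains of each matched pair, extending the identifications made by $M_0$. The *least matching* makes no further identifications. Every cocone induces a matching.

Given a matching, identify matched nodes and values, and put
$$V=V_1\cup V_2,\qquad W=V_1\cap V_2,\qquad G=G_1\cup G_2 .$$
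For $w\in W$, let $D_w=D^1_w\cup D^2_w$ and $D^\cap_w=D^1_w\cap D^2_w$. For $v\in V_i\setminus W$, let $D_v=D^i_v$.

A *frame* is a DAG $H$ on $V$ with $G_1\sqsubseteq H$ and $G_2\sqsubseteq H$. When $G$ is a frame, define:

- $U_i(w)$, the nodes of $V_i\setminus W$ with a path that first meets $W$ at $w$;
- $T_i$, the nodes of $V_i\setminus W$ with no path to $W$;
- $\Pi(v)$, the ancestors $y$ of $v$ such that no third node lies on all paths $y\rightsquigarrow v$;
- $A(v)$, the nodes $y$ such that $G\cup\{y\to v\}$ is a frame.

Both $\Pi(v)$ and $A(v)$ contain the parents of $v$.

**Definition 3 (Feasibility).** A matching is *feasible* if $G$ is a frame, every $D^\cap_w$ is nonempty, and for every $w\in W$ there is a kernel $k_w$ into $D_w$, reading only $\Pi(w)$, such that
$$\sum_{y_j\in D_{U_j(w)}}k_w(\cdot\mid x,y_1,y_2)\prod_{u\in U_j(w)}p^j_u(y_u\mid x,y_j)=p^i_w(\cdot\mid x,y_i)\tag{1}$$
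for $\{i,j\}=\{1,2\}$, all $x\in D^\cap_{W\setminus w}$ and all $y_i\in D_{U_i(w)}$. Here $y_u$ is the $u$-coordinate of $y_j$.

For a feasible matching, choose solutions $k_w$ and default values $d_w\in D^\cap_w$. Let $\rho_i$ replace every $W$-coordinate outside $D^i$ by its default. The *candidate* $N$ is the network with domains $D_v$, parent sets $\Pi(v)$ and the following mechanisms.

- For $v\in V_i\setminus W$, put $p_v(\cdot\mid x)=p^i_v(\cdot\mid\rho_ix)$.
- For $w\in W$, let $z$ be the restriction of $x$ to $\Pi(w)\cap W$. If $z$ lies in both $D^1$ and $D^2$, put $p_w(\cdot\mid x)=k_w(\cdot\mid x)$. If it lies only in $D^i$, use $p^i_w(\cdot\mid x)$. Otherwise output $d_w$.

**Proposition 1.** *A matching is induced by some cocone if and only if it is feasible. In that case every candidate is a network cocone inducing it. In particular, $X=N$ satisfies*
$$p^X(v\,\|\,x)=p^i_v(\cdot\mid x)\qquad\text{for } i=1,2,\ \ v\in V_i,\ \ x\in D^i_{V_i\setminus v}.\tag{2}$$

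*Proof.* See Section 7.2. □

**Definition 4 (Rigidity).** A candidate $N$ is *rigid* if the following hold.

- **(R1)** For $w\in W$, the mechanism $p_w$ depends on exactly the parents of $w$ in $G$.
- **(R2)** $T_1=\emptyset$ or $T_2=\emptyset$.
- **(R3)** If $y\in A(v)$, then every fork of $G$ that equals $y$ or is a $G$-ancestor of $y$ is a $G$-ancestor of $v$.
- **(R4)** For every $v$ and $\xi\in D_{A(v)}$, there are an $i$ with $v\in V_i$ and an $x\in D^i_{V_i\setminus v}$ such that $\xi$ has positive probability in $N$ under $\mathrm{do}(x)$.
- **(R5)** For every $v$, the only kernel from $D_{A(v)}$ to $D_v$ that satisfies (2) when substituted for $p_v$ is $p_v$ itself.

In (R5) all other mechanisms stay fixed, so the equations are linear.

**Theorem 1 (Pushouts in $\mathbf{CM}_{\rm sub}$).** *A span has a pushout if and only if exactly one matching is feasible and some candidate of that matching is rigid. In that case all its candidates coincide, and the pushout has graph $G$, domains $D_v$ and mechanisms $p_v$.*

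*Proof.* See Section 7.3. □

**Example 1 (A collider that merges).** Let $M_0$ have the single node $s$, and let $G_i$ be $v_i\to s$. Take $M_1,M_2$ to be the marginals of $s=v_1\wedge v_2$, where $v_1,v_2$ are independent bits with means $1/2$ and $1/3$. The two causes have different laws and cannot be matched. For the least matching, the zeros in (1) force the AND gate. We have $A(v_i)=\emptyset$ and $A(s)=\{v_1,v_2\}$, and the candidate is rigid. So $v_1\to s\leftarrow v_2$ is a pushout, although both models add a parent to $s$.

**Example 2 (A forced identification).** Keep these graphs, but let $s$ copy a fair bit $v_i$ in each model. System (1) is unsolvable for the least matching, since two independent bits cannot both equal $s$. The only feasible matching identifies $v_1$ with $v_2$ value by value, and it is rigid. The pushout is $M_1$ itself.

**Example 3 (A rank condition).** Return to the introduction, with strictly positive mechanisms. The nodes $u$ and $t$ cannot be matched, because only $t$ responds to $r$. For the least matching,
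$$A(r)=\{s\},\quad A(t)=\{r,s\},\quad A(u)=\{t\},\quad A(s)=\{u,t\}.$$
Conditions (R1)–(R4) hold, and so does (R5) at $r$ and $t$.

If the vectors $p^2_t(\cdot\mid r)$ span $\mathbb R^{D_t}$, then (2) with $i=1$ determines the kernels at $u$ and $s$. Otherwise, choose nonzero functions $a(u),b(t),c(s)$ such that $a$ has mean zero, $b$ has mean zero given every $r$, and $c$ sums to zero. For small $\varepsilon>0$, the kernel $p^1_s+\varepsilon abc$ violates (R5). So the pushout exists exactly when those vectors span.

For a large class of spans, the criterion depends only on the graphs.

**Corollary 1.** *Suppose $D^0_s=D^1_s=D^2_s$ for all $s\in V_0$. For the least matching, suppose that $G$ is a frame, that $T_1=\emptyset$, and that whenever $U_1(s)\neq\emptyset$:*

1. *$U_2(s)=\emptyset$;*
2. *for each $t\in T_2$, either $t$ is a descendant of $s$ in $G$, or adding $t\to s$ to $G_2$ creates a new triple.*

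*Then the pushout exists if and only if the least matching satisfies (R3). Up to exchanging the models, the four assumptions listed in Section 2 imply all these conditions, including (R3).*

*Proof.* See Section 7.4. □

### 5.2 THE COMPLEXITY OF MERGING

The class US consists of the problems that ask whether a polynomial-time verifier has exactly one witness. It contains coNP, and Unique Satisfiability is complete for it [Blass and Gurevich, 1982]. To leave aside the cost of inference, we assume that mechanisms are rational and tabulated over all joint states of their model. For a bounded number of nodes, this is polynomially equivalent to the usual representation.

**Theorem 2.** *Deciding whether a span in $\mathbf{CM}_{\rm sub}$ has a pushout is US-complete under polynomial-time many-one reductions. This remains true when $M_0$ has one node, $M_1$ and $M_2$ have five nodes each, and every value has positive probability.*

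*Proof.* See Section 7.5. □

### 5.3 MODELS SHARING AN ABSTRACTION

Fix abstractions $(\eta_i,\tau_i):M_i\to M_3$. We assume that every $c\in V_3$ has a singleton fiber in at least one model. This is unavoidable if the pullback is to have node set $V_1\times_{V_3}V_2$, as in the earlier construction. Indeed, if $u<u'$ and $v<v'$ all lie over $c$, no order on $(u,v')$ and $(u',v)$ makes both projections monotone.

Call $c$ *simple* if both fibers are singletons, and *split* otherwise. Put
$$K_c=\{(a,b):\tau_{1,c}(a)=\tau_{2,c}(b)\}.$$
A *history* at $c$ is an element $\omega\in\prod_{c'<c}K_{c'}$. Intervening with $\omega$ gives laws $\alpha_\omega$ and $\beta_\omega$ on the two fibers over $c$. They have the same image $\gamma_\omega$ on $D^3_c$.

**Theorem 3 (Pullbacks in $\mathbf{CM}_{\rm abs}$).** *Under the assumption above, the pullback exists if and only if the following hold.*

- **(P1)** *At each split node, the value map of the singleton fiber is bijective.*
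- **(P2)** *At each simple node $c$, for every history $\omega$ and $z\in D^3_c$, at least one of $\alpha_\omega,\beta_\omega$ gives positive mass to at most one preimage of $z$.*
- **(P3)** *At each simple node $c$, if $z$ has at least two preimages in each model, then every $(a,b)\in K_c$ over $z$ satisfies $\alpha_\omega(a)\beta_\omega(b)>0$ for some history $\omega$.*

*Over a split node, the pullback copies the larger fiber. Over a simple node, it has one node with domain $K_c$ and mechanism $\alpha_\omega(a)\beta_\omega(b)/\gamma_\omega(\tau_{1,c}(a))$, where $0/0=0$.*

*Proof.* See Section 7.6. □

**Example 4 (Two refinements of one variable).** Let $M_3$ be $C\to E$ with $E$ binary. Suppose $M_1$ refines only the value $E=0$, and $M_2$ only the value $E=1$. Neither value map at $E$ is bijective, but (P1)–(P3) hold, so the pullback exists.

## 6 CONCLUSION AND FUTURE WORK

We characterized the existence of pushouts of causal submodels for all finite spans and determined its complexity. For abstractions, our characterization does not cover cospans in which both models split the same node, and that case remains open. Our necessity proofs use values of probability zero, which both categories permit. The subcategories of strictly positive models pose a separate problem.

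## References

A. Balke and J. Pearl. Counterfactual probabilities: Computational methods, bounds and applications. In *UAI*, 1994.

A. Blass and Y. Gurevich. On the unique satisfiability problem. *Information and Control*, 55:80–88, 1982.

R. Diestel. *Graph Theory*. Springer, fifth edition, 2017.

M. Englberger and D. S. Dhami. One model to rule them all: Canonically gluing causal models along shared substructures. In *UAI*, PMLR 337:1474–1497, 2026.

L. Gresele, J. von Kügelgen, J. M. Kübler, E. Kirschbaum, B. Schölkopf, and D. Janzing. Causal inference through the structural causal marginal problem. In *ICML*, PMLR 162, 2022.

S. Gutmann, J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp. Existence of probability measures with given marginals. *Annals of Probability*, 19(4), 1991.

D. Janzing. Merging joint distributions via causal model classes with low VC dimension. arXiv:1804.03206, 2018.

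W. Schooltink and F. M. Zennaro. Multi-level causal embeddings. arXiv:2602.22287, 2026.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *UAI*, 1990.

## 7 APPENDIX

### 7.1 BASIC LEMMAS

Let $S$ be a set of nodes in a DAG $H$. An *$S$-gate* of a node $h\notin S$ is the first node of $S$ on some path from $h$. Call $S$ *closed* if every triple $(h;a,b)$ with $a,b\in S$ has $h\in S$. Intersections of closed sets are closed. The *projection* $H|S$ has an edge $a\to b$ whenever $H$ has a path from $a$ to $b$ with interior outside $S$.

**Lemma 1.**

(a) *Distinct nodes form a triple $(h;a,b)$ if and only if, for every $z\ne h$, some path from $h$ to $a$ or to $b$ avoids $z$.*

(b) *If $(h;a,b)$ is a triple and $w\notin\{h,a,b\}$ is a descendant of $h$, then $(h;a,w)$ or $(h;w,b)$ is a triple.*

(c) *$S$ is closed if and only if every node outside $S$ has at most one $S$-gate. In that case every triple of $H|S$ is a triple of $H$.*

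*Proof.* Part (a) is the fan form of Menger's theorem for directed graphs.

For (b), take a path $h\rightsquigarrow w$ and its last node $z$ on either of the two given paths. Say $z$ is on the path to $a$. Following that path to $z$ and continuing to $w$ gives $(h;w,b)$.

For (c), take paths from an outside node to two distinct gates. Their last common node lies outside $S$ and forms a triple with the gates. Conversely, the two paths of a triple with source outside $S$ and endpoints in $S$ give distinct gates. Finally, the interior nodes of a path representing an edge into $b$ have gate $b$. Edges of $H|S$ with distinct heads therefore lift to paths with disjoint interiors. □

**Lemma 2.** *Let $S$ be closed in a network $X$, and let $B_v$ be the set of outside nodes with $S$-gate $v$. For $v\in S$ and $x\in D^X_{S\setminus v}$,*
$$p^X(v\,\|\,x)=\sum_{b\in D^X_{B_v}}p^X_v(\cdot\mid x,b)\prod_{t\in B_v}p^X_t(b_t\mid x,b).\tag{3}$$
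*These kernels form a network $X|S$ on $G_X|S$. It has the same law on $S$ as $X$ under every intervention within $S$.*

*Moreover, an inclusion of a network $M$ with $G_M\sqsubseteq G_X$ is a morphism if and only if $p^X(v\,\|\,x)=p^M_v(\cdot\mid x)$ for all $v\in V_M$ and $x\in D^M_{V_M\setminus v}$.*

*Proof.* Outside nodes with no gate sum out of any truncated factorization. The sets $B_v$ are disjoint, and all parents of $B_v\cup\{v\}$ lie in $B_v\cup S$. The remaining sum therefore splits into one factor per $v\in S$. This factor is an indicator if $v$ is intervened on, and the right side of (3) otherwise. This proves the claims about $X|S$.

The condition in the last claim is clearly necessary. If it holds, the truncated factorizations of $M$ and $X|V_M$ agree on $D^M_{V_M}$, and that set already has total mass one. □

Thus a network inducing a matching is a cocone exactly when $G_1,G_2\sqsubseteq G_X$ and (2) holds.

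**Lemma 3.** *Every network $X$ has a morphism into a CBN $X^+$ with the same graph. Some automorphism of $X^+$ fixes all nodes and all values of $X$, and moves every other value.*

*Proof.* Add two new values to each domain. Keep the old mechanism when all parents have old values, and otherwise choose uniformly between the two new values. Every mechanism now depends on every parent, and old interventions never produce new values. The automorphism swaps the two new values at every node. □

### 7.2 PROOF OF PROPOSITION 1

If $G$ is a frame, then $W$ is closed in $G$. An ancestor of $w\in W$ outside $W$ has a unique $W$-gate, which lies on all its paths to $w$. Hence $\Pi(w)\subseteq W\cup U_1(w)\cup U_2(w)$, and (1) is well defined.

**Step 1: Candidates are cocones.** Let $\bar G$ be the graph of $N$. It contains $G$ and is acyclic. An edge $y\to v$ of $\bar G$ can be replaced by a $G$-path avoiding any given $z\notin\{y,v\}$. By Lemma 1(a), the graphs $\bar G$ and $G$ have the same triples, so $\bar G$ is a frame.

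We verify (2) for $i=1$; the other case is symmetric. It is immediate for $v\notin W$. It is also immediate for $v=w\in W$ when $x$ restricted to $\Pi(w)\cap W$ is not in $D^2$. In the remaining case, $x'=\rho_2x_{W\setminus w}$ lies in $D^\cap$ and agrees with $x$ on $\Pi(w)\cap W$. The nodes $U_2(w)$ follow their $M_2$-mechanisms at $x'$, so (1) at $x'$ gives (2).

Thus $N$ is a cocone, and $N^+$ is a CBN cocone with the same matching.

**Step 2: A cocone solves the linear system.** Let $X$ be a cocone. Since $G\subseteq G_X$, the graph $G$ is a frame. The observational law of $w\in W$ is concentrated on both $D^1_w$ and $D^2_w$, so $D^\cap_w\neq\emptyset$. Choose defaults $d_w\in D^\cap_w$.

Fix $w$, and put $Y_i=W\cup U_i(w)$ and $Y=Y_1\cup Y_2$. Each $Y_i$ is closed in $G_X$. To see this, note that a triple $(h;a,b)$ with $a,b\in Y_i$ is a triple of $G_i$. If $h\notin Y_i$, it has two $Y_i$-gates in $G_i$. A gate in $U_i(w)$ would put $h$ in $U_i(w)$. So both gates lie in $W$, contradicting that $W$ is closed.

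The set $Y$ is also closed. Two $Y$-gates of an outside node cannot lie in the same $Y_i$, so they would be $a\in U_1(w)$ and $b\in U_2(w)$. Continuing from $a$ to $w$ through $U_1(w)$ would give two $Y_2$-gates, $w$ and $b$. For the same reason, $G_X|Y$ has no edge between $U_1(w)$ and $U_2(w)$.

In $X|Y$, the mechanism of $u\in U_j(w)$ therefore reads only $Y_j$. Intervening on $Y_j\setminus u$, which contains the $G_j$-parents of $u$, shows that it equals $p^j_u$ on $D^j$. Intervening on $Y_i\setminus w$ now shows that the mechanism $k$ of $w$ in $X|Y$ satisfies (1).

Redirect outputs of $k$ outside $D_w$ to $d_w$. Fix at their defaults all arguments that are not $G$-ancestors of $w$. Both operations preserve (1), since its right side is concentrated on $D_w$ and no other term reads those arguments.

**Step 3: The solution reads only $\Pi(w)$.** A remaining argument $y$ is a $G$-ancestor of $w$, and $G_X$ has a path $\pi:y\rightsquigarrow w$ with interior outside $Y$. Suppose $y\notin\Pi(w)$, and let $z$ be the earliest third node lying on all $G$-paths $y\rightsquigarrow w$.

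The path $\pi$ avoids $z$. Otherwise $z\notin Y$ would have $W$-gate $w$ along $\pi$. Being a $G$-ancestor of $w$ outside $Y$, it would also have a different $W$-gate.

By the choice of $z$, every node other than $y,z$ is avoided by some $G$-path $y\rightsquigarrow z$. Lemma 1(a) makes $(y;z,w)$ a triple of $G_X$. As $z$ and $w$ lie in a common $V_i$, it is a triple of $G$. This contradicts that $z$ lies on all $G$-paths $y\rightsquigarrow w$. □

### 7.3 PROOF OF THEOREM 1

**(A) Necessity.** Let $Q$ be a pushout. Morphisms are injective, so every cocone induces the same matching as $Q$. By Proposition 1, exactly one matching is feasible. Let $N$ be any of its candidates.

The morphism $Q\to N^+$ shows that $V_Q=V$ and $G\subseteq G_Q\subseteq\bar G$. By uniqueness, it is unchanged by the automorphism of Lemma 3. Hence $D^Q_v=D_v$, and Lemma 2 gives $p^Q_v=p_v$. In particular, all candidates coincide.

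Every node and value of $Q$ thus comes from $M_1$ or $M_2$. Applying the universal property to $X^+$ gives:

$(*)$ For every network cocone $X$, the inclusion $Q\to X$ is a morphism.

*(R1).* If $y\to v$ is an edge of $\bar G$ but not of $G$, replace it in $N$ by $y\to h\to v$, where the new node $h$ copies $y$. Triples with endpoints in $V$ are unchanged, and so is (2). We obtain a cocone without the edge $y\to v$. By $(*)$, $G_Q=G$, and minimality of $Q$ gives (R1).

*(R2).* Suppose $t_1\in T_1$ and $t_2\in T_2$. Add to $Q$ a new root $h$ with children $t_1,t_2$, which ignore it. Every new triple has one endpoint in $T_1$ and the other in $T_2$, so the result is a cocone. Its triple $(h;t_1,t_2)$ contradicts $(*)$.

*(R3).* Suppose a fork $h$ violates (R3) for $y\in A(v)$. Adding the ignored edge $y\to v$ to $Q$ gives a cocone. A shortest $G$-path $h\rightsquigarrow y$ contains at most one child of $h$. Choose a child $c$ not on it. Since $v$ is not a $G$-descendant of $h$, the new edge creates a triple $(h;v,c)$ that is not in $G$. This contradicts $(*)$.

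*(R5).* Add to $G$ all edges from $A(v)$ to $v$. A simple cycle contains at most one edge into $v$, and so does the pair of paths in a triple. The resulting graph $H_v$ is therefore a frame. Any kernel as in (R5) gives a cocone on $H_v$, and equals $p_v$ by $(*)$.

*(R4).* Suppose $\xi\in D_{A(v)}$ violates (R4). On $H_v$, add a primed copy of each value of $v$. At the input $\xi$, let $v$ output the primed copy of its usual output, and let its children ignore primes. The equations (2) at other nodes are unaffected. Those at $v$ still hold, because $\xi$ has probability zero in each of them. This cocone differs from $Q$ at $\xi$, contradicting $(*)$.

**(B) Sufficiency.** Suppose the feasible matching is unique and $N$ is rigid. By (R2), we may assume $T_1=\emptyset$. Let $P$ be $N$ regarded as a network on $G$. It is a cocone, and it is minimal by (R1) and minimality of the $M_i$.

Let $X$ be any cocone. It induces the unique feasible matching, so the inclusion of $P$ in $X$ is well defined. It is the only possible compatible morphism. We show that it is one.

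**Step 1: The graphs satisfy $G\sqsubseteq G_X$.** Let $(h;a,b)$ be a triple of $G_X$ with $a,b\in V$. If $a,b$ lie in the same $V_i$, it is a triple of $G$. So let $a\in V_1\setminus W$ and $b\in V_2\setminus W$.

As $T_1=\emptyset$, the node $a$ has a $W$-gate $g$. By Lemma 1(b), one of $(h;a,g)$ and $(h;g,b)$ is a triple of $G_X$, and hence of $G$. So $h$ is a fork of $G$.

It follows that $V$ is closed in $G_X$. By Lemma 1(c), $H=G_X|V$ is a frame. Every graph between $G$ and $H$ is then a frame, so all $H$-parents of a node $v$ lie in $A(v)$. Applying (R3) along $H$-paths shows that $a$ and $b$ are $G$-descendants of $h$.

Suppose $(h;a,b)$ is not a triple of $G$. By Lemma 1(a), some $z\neq h$ lies on all $G$-paths from $h$ to $a$ or $b$. No edge of $G$ joins $V_1\setminus W$ and $V_2\setminus W$. Hence a $G$-path from $z$ to one of $a,b$ meets $W$ at a node $w$, possibly $z$ itself. Every $G$-path $h\rightsquigarrow w$ contains $z$, since it extends to that endpoint. So neither $(h;a,w)$ nor $(h;w,b)$ is a triple of $G$, and therefore neither is a triple of $G_X$. This contradicts Lemma 1(b).

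Write $\kappa_v$ for the mechanisms of $X|V$, a network on $H$ that satisfies (2). By Lemma 2, it remains to show that $\kappa_v=p_v$ on inputs from $D$.

**Step 2: Nodes of $V_2\setminus W$.** For such a node $v$ we have $A(v)\subseteq V_2$. Indeed, an edge from $u\in V_1\setminus W$ to $v$ would give $u$ two $V_2$-gates, namely $v$ and its $W$-gate in $G$. By (R4), $D_{A(v)}=D^2_{A(v)}$. Equation (2) with $i=2$ then gives $\kappa_v=p_v$ on $D$.

**Step 3: Averaging at nodes of $V_1\setminus W$.** For $u\in V_1\setminus W$, let $B_u\subseteq V_2\setminus W$ consist of the nodes with $V_1$-gate $u$ in $H$. Put
$$q_u(b\mid x)=\prod_{t\in B_u}p_t(b_t\mid x,b).$$
This distribution depends on $x$ only through $H$-ancestors of $u$ in $W$. By Step 2 and (3),
$$\sum_{b\in D_{B_u}}q_u(b\mid x)\,\kappa_u(\cdot\mid x,b)=p_u(\cdot\mid x)\qquad\text{for }x\in D^1_{V_1\setminus u}.\tag{4}$$

Condition (R4) has two consequences. First, every input of $\kappa_u$ from $D$ has positive weight in some instance of (4). So $\kappa_u$ is concentrated on $D_u$ at all such inputs. Second, $D_y=D^1_y$ for $y\in A(u)\cap V_1$. So $\rho_1$ changes no coordinate read by $\kappa_u$ or $p_u$, and
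$$\sum_{b\in D_{B_u}}q_u(b\mid\rho_1x)\,\kappa_u(\cdot\mid x,b)=p_u(\cdot\mid x)\qquad\text{for all }x\in D_{V_1\setminus u}.\tag{5}$$

**Step 4: Replacing mechanisms separately.** Fix $w\in W$. Since $T_1=\emptyset$, the nodes with $V_2$-gate $w$ in $H$ are exactly $U_1(w)$. By (3) and Step 3, for $x\in D^2_{V_2\setminus w}$,
$$\sum_{y\in D_{U_1(w)}}\kappa_w(\cdot\mid x,y)\prod_{u\in U_1(w)}\kappa_u(y_u\mid x,y)=p^2_w(\cdot\mid x).\tag{6}$$

Because $V_1$-gates are unique, the coordinates $x_{B_u}$ occur in (6) only in the factor $\kappa_u$. Average (6) over these coordinates with weights $q_u(\cdot\mid\rho_1x)$, which depend only on $x_{W\setminus w}$. By (5), this replaces $\kappa_u$ by $p_u$ and changes nothing else. Repeating the operation shows that *(6) remains true when any subset of the factors $\kappa_u$ is replaced by the corresponding $p_u$.*

**Step 5: Nodes of $W$.** For $w\in W$, $i=1,2$ and $x\in D^i_{V_i\setminus w}$, we have
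$$\sum_{\xi\in D_{A(w)}}p^P_{\mathrm{do}(x)}(A(w)=\xi)\,\kappa_w(\cdot\mid\xi)=p^i_w(\cdot\mid x).$$
For $i=1$ this follows from Step 2 and (3). For $i=2$ it is (6) with every $\kappa_u$ replaced.

By (R4), $\kappa_w$ is therefore concentrated on $D_w$ at every input from $D$. Substituting it into $P$ satisfies (2) at $w$, and every other equation in (2) intervenes on $w$. By (R5), $\kappa_w=p_w$ on $D$.

**Step 6: Nodes of $V_1\setminus W$.** Let $u\in U_1(w)$, and substitute $\kappa_u$ into $P$. For $i=1$, the equation (2) at $u$ is (4), and all other equations intervene on $u$. For $i=2$, formula (3) shows that only the equation at $w$ involves this mechanism. That equation is (6), with $\kappa_w=p_w$ and all factors in the product except $\kappa_u$ replaced. So (2) holds, and (R5) gives $\kappa_u=p_u$ on $D$. □

### 7.4 PROOF OF COROLLARY 1

**Step 1: An excluded path.** Let $H$ be the graph of any cocone, or a frame of the least matching. Suppose $U_1(s)\neq\emptyset$. We claim that no $t\in V_2\setminus V_0$ has an $H$-path to $s$ with interior outside $V_2$.

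Since $V_0$ is closed in $H$ and $U_2(s)=\emptyset$, such a node would lie in $T_2$. By acyclicity, it is not a $G$-descendant of $s$. Also $G_2\cup\{t\to s\}\subseteq H|V_2$, so this edge creates no new triple, by Lemma 1(c). This contradicts condition 2.

**Step 2: The criterion reduces to (R3).** A cocone with a larger matching must match some node $u\in U_1(s)$. On a path from $u$ to $s$ through $U_1(s)$, the last matched node before $s$ contradicts Step 1. So only the least matching can be feasible.

For $s\in V_0$, choose $\{i,j\}=\{1,2\}$ with $U_j(s)=\emptyset$. Then $p^j_s=p^0_s$, and $k_s=p^i_s$ solves (1) because $M_0\to M_i$ is a morphism. By minimality, the $G_j$-parents of $s$ are its $G_0$-parents, which are also $G_i$-parents. This gives feasibility and (R1), while (R2) is assumed.

If $U_1(s)\ne\emptyset$ and $v\in U_1(s)\cup\{s\}$, Step 1 gives $A(v)\subseteq V_1$. Every other node $v$ lies in $V_2$ and has $A(v)\subseteq V_2$, by uniqueness of $V_2$-gates. In both cases, each input of $v$ is fixed by an intervention in (2). So (R4) and (R5) hold, and Theorem 1 proves the first assertion.

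**Step 3: The earlier assumptions.** Positivity forces equal domains on $V_0$. The first assumption makes $G$ a frame, and the third gives condition 1. By the fourth, we may assume that $T_1=\emptyset$ and that every node of $T_2$ is a $G$-descendant of every node of $V_1\setminus V_0$. This gives condition 2.

Suppose (R3) fails. As in the necessity proof, some frame $H$ has a triple $(h;v,c)$, where $c$ is a $G$-child of $h$ and $v$ is not a $G$-descendant of $h$. Then $v$ and $c$ are unshared nodes of different models. We cannot have $v\in T_2$, since $v$ would be a $G$-descendant of $c$. So $v$ has a $V_0$-gate $g$ in $G$.

By Lemma 1(b), one of $(h;v,g)$ and $(h;g,c)$ is a triple of $H$, and hence of $G$. Thus there is a $G$-path $h\rightsquigarrow g$. Let $h'$ be the last node of an $H$-path $h\rightsquigarrow v$ that lies on it. Then $(h';v,g)$ is a triple of $H$, and hence of $G$. This makes $v$ a $G$-descendant of $h$, a contradiction. □

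### 7.5 PROOF OF THEOREM 2

**Step 1: Membership.** If all $D^\cap_w$ are nonempty, then $|D_V|\le|D^1_{V_1}|\,|D^2_{V_2}|$, which is polynomial in the input size. Lemma 1(a) reduces the graph tests to reachability. Linear programming decides (1) and produces a candidate. It also decides (R5), by maximizing and minimizing each kernel entry. Conditions (R1) and (R4) are checked by enumeration.

Define a verifier that accepts $(\mu,0)$ for each feasible matching $\mu$, and also accepts $(\mu,1)$ if $\mu$ is feasible and its computed candidate is not rigid. By Theorem 1, it has exactly one witness if and only if the pushout exists.

**Step 2: The reduction.** The standard encoding with one variable per logic gate preserves the number of satisfying assignments. So we may start from a CNF formula with $n\ge2$ variables and three literals per clause, allowing repetitions.

Let $L=\{1,\dots,n\}\times\{0,1\}$, whose elements consist of an index and a bit. Let $F\subseteq L^3$ consist of:

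- for each clause, the three variable–value pairs that falsify its literals;
- every tuple containing both $(j,0)$ and $(j,1)$ for some $j$.

For $a\in L^3$, let $\chi_1(a)$ indicate that all three bits are zero, and let $\chi_2(a)$ indicate that $a\in F$.

The model $M_i$ has three uniform roots $a^i_1,a^i_2,a^i_3\in L$ and a binary root $v_i$ with law $\pi_i$, where $\pi_1(1)=1/3$ and $\pi_2(1)=1/4$. Their common child $s$ reports the three indices and a bit $e$, with
$$\Pr(e=1\mid a,v_i)=\frac{\mathbb I[v_i=\chi_i(a)]}{8\,\pi_i(v_i)} .$$
In both models, $s$ has uniform indices and an independent bit of mean $1/8$. Let $M_0$ be this one-node model. All three models are minimal, and every value has positive probability.

**Step 3: The possible matchings.** In a feasible matching, matched nodes have the same law. Since supports are full, their values are matched bijectively. In particular, $v_1$ and $v_2$ are unmatched.

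The node $a^1_r$ determines the $r$-th index of $s$, while $a^2_{r'}$ is independent of that index for $r'\ne r$. So these nodes cannot be matched. Nor can $a^1_r$ and $a^2_r$ stay unmatched: all weights in (1) are positive, and at an input where their indices differ, $k_s$ would have to report both.

Hence $a^1_r$ is matched to $a^2_r$. The matching preserves indices, since $s$ reports them in both models. Its value maps therefore have the form
$$(j,\epsilon)\mapsto(j,\epsilon\oplus\sigma_r(j)),\qquad\sigma_r\in\{0,1\}^n .$$
Write $\theta$ for the resulting bijection of $L^3$.

**Step 4: Counting.** For such a matching, $G$ is a star directed into $s$. It is a frame, and (1) is solvable at the shared roots. At $s$, given $a$, system (1) forces the reported indices. It permits $e=1$ only when $(v_1,v_2)=(\chi_1(a),\chi_2(\theta a))$, and there it requires probability $1/(8\pi_1(v_1)\pi_2(v_2))$.

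The product $\pi_1(v_1)\pi_2(v_2)$ is $1/12$ at $(1,1)$, and at least $1/6$ elsewhere. So a solution exists, and is unique, exactly when no $a$ has $\chi_1(a)=\chi_2(\theta a)=1$. By the definition of $F$, this means that $\sigma_1=\sigma_2=\sigma_3$ is a satisfying assignment.

Each resulting candidate is rigid. Its mechanism at $s$ depends on all five roots, both $T_i$ are empty, and there are no forks. The set $A(v)$ is empty for each root, while $A(s)$ consists of all roots. Their full supports give (R4), and the uniqueness just shown gives (R5). By Theorem 1, the pushout exists exactly when the formula has one satisfying assignment. □

### 7.6 PROOF OF THEOREM 3

We specify ordered CBNs by mechanisms reading earlier nodes, keeping exactly the edges on which they depend.

**Step 1: A family of cones.** Construct a cone $X$ with one block for each node $c$ of $M_3$. The values of the earlier blocks determine a history $\omega$. At a simple node, use the domain and mechanism stated in the theorem.

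At a split node, suppose without loss of generality that the $M_1$-fiber is the singleton. Copy the $M_2$-fiber with its mechanisms. To any one of its nodes, attach an extra coordinate $\sigma$ ranging over the sections of $\tau_{1,c}$. Given $\omega$, draw the values $\sigma(z)$ independently of each other and of the copied values. Give $\sigma(z)$ the law $\alpha_\omega(\cdot\mid\tau_{1,c}=z)$, or the uniform law on the preimages of $z$ if $\gamma_\omega(z)=0$.

Send a block state $(b,\sigma)$ to $(\sigma(\tau_{2,c}(b)),b)$. This map is onto $K_c$, and its two coordinates have laws $\alpha_\omega$ and $\beta_\omega$. By the fiber criterion, $X$ is a cone. Its node set is $V_1\times_{V_3}V_2$.

**Step 2: Necessity of (P1).** Let $P$ be a pullback. The node map of $X\to P$ is surjective. It is also injective, because a node of $X$ is determined by its two projections.

Fix a split node $c$ as above, and a node $j$ of its larger fiber. Choose the cone with $\sigma$ attached to a different node. The maps $D^2_j\to D^P_j\to D^2_j$ compose to the identity, and the first is onto, so both are bijective.

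This holds for every $j$ in the fiber. Thus, in $P$, the $M_1$-value over $c$ is a function of the $M_2$-values over $c$. The same is then true in $X$, where every pair in $K_c$ occurs. Hence $\tau_{1,c}$ is injective.

**Step 3: Necessity of (P2) and (P3).** Under (P1), the sections are unique. Step 1 then gives a single cone $X_0$, with state space $\prod_cK_c$. Its states are determined by their projections, so $X_0\to P$ is bijective, and we may identify $P$ with $X_0$.

If (P2) fails, some history gives positive mass to all four pairs in a rectangle $\{a,a'\}\times\{b,b'\}\subseteq K_c$. Add a small mass at $(a,b)$ and $(a',b')$, and subtract it at the other two pairs. The marginals are unchanged, so the result is a cone. Its map to $X_0$ must be the identity, which violates the fiber criterion.

If (P3) fails, delete the offending pair from $K_c$. No history produces it, and both projections remain surjective. The result is a cone with fewer states than $X_0$, so it cannot map onto $X_0$.

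**Step 4: Sufficiency.** Assume (P1)–(P3), and let $Z$ be any cone. A compatible map $Z\to X_0$ must pair the two given node maps and the two given value maps, so it is unique if it exists. Within each block, its node map is the given map to the larger fiber, or is constant if the block is simple. Hence it is monotone and surjective.

Over a split node, surjectivity on values and the fiber criterion are inherited from the map to the larger fiber. Compatibility with the other projection follows from (P1).

Over a simple node $c$, fix values for the other blocks of $Z$, inducing a history $\omega$. The paired values then have a law on $K_c$ with marginals $\alpha_\omega$ and $\beta_\omega$. By (P2), over each $z$ of positive probability, one conditional marginal is a point mass. So this law is unique and equals the mechanism of $X_0$.

It remains to show that the value map is onto $K_c$. We use induction on $c$, so all histories at $c$ are attained. A pair covered by (P3) has positive probability under some history, and hence lies in the image. Any other pair is the only element of $K_c$ with one of its two coordinates. That coordinate is attained because $Z\to M_1$ and $Z\to M_2$ are surjective. The fiber criterion now shows that $Z\to X_0$ is a morphism. □
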